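\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\re}{Re}
\newcommand{\arc}{\mathrm{Arc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Undecidability of Synchronization for Identical Kuramoto Oscillators with General Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$ identical, all-to-all coupled phase oscillators whose coupling function has $L$ attractive harmonics and rational Fourier coefficients. Fix $d$ sufficiently large, and then $L$ sufficiently large. We prove that deciding whether all initial conditions on an open quarter-circle synchronize is $\Pi^0_2$-complete, even when this arc is forward-invariant. Deciding almost global synchronization is also $\Pi^0_2$-complete. Both problems are therefore strictly harder than the halting problem, and neither property, nor its failure, has a sound and complete family of machine-checkable certificates. For closed arcs of length at most $\pi/2$, a hierarchy of semidefinite programs is complete, but the order it requires has no computable bound in terms of the coupling function and the length.
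\end{abstract}

\section{Introduction}\label{sec:intro}

Pendulum clocks, fireflies, neurons and electric generators can all fall into a common rhythm through weak interactions~\cite{PRK,DB}. The Kuramoto model~\cite{Kuramoto} describes each unit by a phase. When the units are identical and coupled all-to-all, the model is specified by their number and one periodic coupling function. Its dynamics is well understood for a single harmonic~\cite{WS}. Further harmonics allow stable clusters, heteroclinic cycles and chaos~\cite{ABB}.

It is thus desirable to have a procedure that takes the Fourier coefficients of the coupling function and returns a proof of synchronization. Rantzer's density functions~\cite{Rantzer} have been used to certify almost global synchronization~\cite{Kudeyt,TK}. Tripathi, Kudeyt, G\"ok\c{c}en, \c{S}ahin and Karabacak~\cite{source} obtained semidefinite programming (SDP) certificates on invariant arcs for couplings with finitely many attractive harmonics. They also proposed carrying the method over to other models with forward-invariant arcs. All these conditions are sufficient. The basic question is whether they can be refined until they succeed whenever the oscillators synchronize.

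We show that no method can achieve this, already in the class of~\cite{source} with a fixed, large number of oscillators and harmonics. For any set $A$ of integers defined by a condition ``for all $k$ there exists $m$'' with a decidable body, Theorem~\ref{thm:main} gives a polynomial curve $g_\lambda$ of coupling functions. For large $N$, the coupling $g_{1/N}$ synchronizes an invariant open arc exactly when $N\in A$. If the arc is short, the same equivalence holds for almost global synchronization. It follows that both properties are $\Pi^0_2$-complete.

The closest earlier results concern general vector fields. Basins of computable sinks can be noncomputable~\cite{Zhong,GZ}. Korda~\cite{Korda} recently proved that Lyapunov stability of polynomial vector fields of a fixed dimension and degree is undecidable, and announced analogues for global stability. Shevchenko, Liu and Liu~\cite{SLL} proved undecidability of global asymptotic stability for homogeneous polynomial fields, a property that nevertheless has complete SDP certificates~\cite{AE}. In those problems, every component of the field may be designed. Here only one trigonometric polynomial in one variable is available, the system has full permutation symmetry on a torus, and synchrony is always exponentially stable. We can prescribe just finitely many derivatives exactly. The encoding must therefore survive unknown remainders, and all other solutions must be controlled as well.

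Several ingredients have precedents. Detecting integers by oscillation goes back to Richardson~\cite{Richardson}. Orosz, Moehlis and Ashwin~\cite{OMA} designed cluster states through the values and slopes of the coupling function at phase differences. Prescribed dynamics was realized on invariant manifolds by Pol\'a\v{c}ik~\cite{Polacik} and Vakulenko~\cite{Vakulenko}. Mallada and Tang~\cite{MT} destabilized clusters with couplings that decrease away from zero.

Sections~\ref{sec:notation} and~\ref{sec:model} contain the definitions and the model. In Sect.~\ref{sec:test}, we build a degenerate equilibrium that tests a Diophantine equation. In Sect.~\ref{sec:arcs}, we place it on the boundary of an invariant arc and determine the global dynamics. The main result and its consequences for SDP certificates appear in Sect.~\ref{sec:main}. Examples and concluding remarks follow in Sects.~\ref{sec:examples} and~\ref{sec:conc}.

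\section{Notations and Definitions}\label{sec:notation}

Let $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$ and $\mathbb{N}=\{0,1,\ldots\}$. The norm of a vector is the largest modulus of its entries. The letters $c,C$ denote positive constants, and $p\asymp q$ means $cq\le p\le Cq$. Derivatives of maxima and minima are right derivatives. An angle is \textit{Pythagorean} if its sine and cosine are rational. These angles form a dense subgroup of $\mathbb{T}$ containing $\pi/2$.

A set $A\subseteq\mathbb{N}$ is $\Pi^0_2$ if $A=\{N\colon \forall k\,\exists m\ \mathcal{R}(N,k,m)\}$ for a decidable relation $\mathcal{R}$. It is \textit{$\Pi^0_2$-complete} if, in addition, every $\Pi^0_2$ set is its preimage under a computable map. Such sets exist, and neither they nor their complements are recursively enumerable (r.e.)~\cite{Rogers}.

A \textit{certificate scheme} for a property is an algorithm that accepts or rejects an instance together with a finite string. It is \textit{sound} if acceptance implies the property, and \textit{complete} if each instance with the property is accepted with some string. A property with a sound and complete scheme is r.e. Any computable hierarchy of SDPs with rational data is a certificate scheme, because feasibility at a given order is decidable~\cite{Tarski}.

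\begin{lemma}\label{lem:dioph}
For every $\Pi^0_2$ set $A$, there is a polynomial $P_\lambda\in\mathbb{Z}[\lambda][n_1,\ldots,n_\nu]$, nonnegative for real arguments, with the following properties for $\lambda=1/N$, $N\ge1$. Its values on $\mathbb{N}^\nu$ lie in $N^{-2}\mathbb{N}$, and $N\in A$ if and only if $n_1$ is unbounded on its zeros in $\mathbb{N}^\nu$.
\end{lemma}
\begin{proof}
The set of pairs $(k,N)$ satisfying $\forall k'\le k\ \exists m\ \mathcal{R}(N,k',m)$ is r.e. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}, it is the projection to $(n_1,n_2)$ of the zeros in $\mathbb{N}^\nu$ of an integer polynomial $P$. Take $P_\lambda=P^2+(\lambda n_2-1)^2$.
\end{proof}

\section{Kuramoto Model with General Coupling}\label{sec:model}

We consider the system
\begin{equation}\label{eq:model}
\dot\theta_k=\omega+\sum_{j=1}^d g(\theta_j-\theta_k),\quad k=1,\ldots,d,\qquad g(x)=\alpha_0+\sum_{l=1}^L\alpha_l\sin(lx+\beta_l).
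\end{equation}
As in~\cite{source}, the harmonics are \textit{attractive}: $\alpha_l>0$ and $|\beta_l|<\pi/2$ for $1\le l\le L$. Equivalently, the coefficients of $\sin x,\ldots,\sin Lx$ are positive. Let $\mathcal{G}_L$ be the set of such $g$ with rational Fourier coefficients. The constants $\omega$ and $\alpha_0$ do not affect phase differences, and we take $\omega=0$.

A solution \textit{synchronizes} if all phase differences tend to zero in $\mathbb{T}$. A set synchronizes if every solution starting in it does. Synchronization is \textit{almost global} if it occurs for Lebesgue almost every initial condition. For $a<\pi$, the open arc $\arc_d(a)$ consists of the configurations whose \textit{width}, the length of the shortest arc containing all phases, is less than $a$. Its closure is the closed arc.

\subsection{Phase-Difference System and Center Manifold Reduction}

The variables $\varphi_k=\theta_k-\theta_d$ obey a system $\dot\varphi=\widetilde F(\varphi)$ on $\mathbb{T}^{d-1}$. Equilibria and limit sets will refer to this system. Equal phases remain equal, so the cyclic order is preserved. If two oscillators are at $\theta$ and $\theta+\delta$, and the other $d-2$ are at $\theta+x_j$, then
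\begin{equation}\label{eq:width}
-\dot\delta=g(\delta)-g(-\delta)+\sum_j\bigl[g(x_j)-g(x_j-\delta)\bigr].
\end{equation}
We will use the following standard result.

\begin{lemma}[Reduction theorem, {\cite[Chapter 5]{SSTC}}]\label{lem:reduction}
Suppose that a $C^\infty$ vector field has an equilibrium at the origin whose eigenvalues are $0$ and $-1$. For each finite $k$, it has a $C^k$ local center manifold, with flow $\dot u=Y(u)$. The coordinates $u$ extend to local $C^1$ coordinates $(u,v)$ in which this manifold is $\{v=0\}$. While a solution stays in the chart, it satisfies $\dot u=Y(u)$ and $|v(t)|\le C\ee^{-t/2}|v(0)|$.
\end{lemma}

\section{An Equilibrium that Tests a Diophantine Equation}\label{sec:test}

\subsection{Test Systems}

Fix $A$ and $P_\lambda$ as in Lemma~\ref{lem:dioph}. Let $D\ge2$ be the degree of $P_\lambda$ in $n$, and set
\[
B=2D+11,\quad T=2\nu+2D+11,\quad S=2T+7,\quad Q=2\nu B,\quad M=S+Q+1.
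\]
Note that $M$ is even. The state is $u=(y,w)$, where $w\in\mathbb{R}^3$ and
\[
y=(r,X_0,\ldots,X_{\nu+1},Z_1,\ldots,Z_\nu)\in\mathbb{R}\times\mathbb{C}^{2\nu+2}.
\]
For $r\ne0$, abbreviate
\[
\zeta_j=X_j/r,\quad z_j=Z_j/r,\quad f_j=\re\zeta_j/r\ \ (1\le j\le\nu),\quad s=\re\zeta_{\nu+1},\quad \mu=r^{D+3}.
\]
Put $\sigma_j=r^{jB}$ for $0\le j\le\nu$, and $\sigma_{\nu+1}=0$. Define
\begin{align*}
\Theta&=(s^2f_1^2-1)(s^2-r^2)-r^{-3}P_\lambda(f),\\
E_1&=\sum_j\bigl(|X_j|^2-r^2\bigr)^2+\frac{1}{100\nu}\sum_j|Z_j|^4-\frac{r^4}{4},\\
E_2&=r^T\Bigl(\Theta\prod_j|z_j|^2-r^3\Bigr),\qquad E_3=-\frac{r^2}{8}.
\end{align*}

\begin{definition}\label{def:test}
A \emph{test system} is a $C^2$ vector field near $u=0$ with $-\dot r\asymp|u|^M$ and
\begin{align}
\dot X_j&=r^{S+1}|2-\zeta_0|^2\,\bigl(\ii\sigma_j+1-|\zeta_j|^2\bigr)\zeta_j+O(|u|^{M+2}),\label{eq:X}\\
\dot Z_j&=r^{S+1}|2-\zeta_0|^2\Bigl((\ii f_j-\mu)z_j+\frac{\mu}{2-\zeta_0}\Bigr)+O(|u|^{M+2}),\label{eq:Z}\\
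\dot w_k&=w_k^2+E_k+O(|u|^S),\qquad k=1,2,\label{eq:w}\\
\dot w_3&=w_3^2+E_3+O(|u|^4).\label{eq:w3}
\end{align}
\end{definition}

All denominators cancel, so the explicit terms are polynomials in the real coordinates of $u$, with coefficients in $\mathbb{Q}[\lambda]$. The polynomial $E_2$ is divisible by $r^3$. Near the origin we have $|\dot y|\le C|u|^S$ and $|E_k|\le|y|^2/8$. Until Sect.~\ref{sec:realize}, we fix a test system with $\lambda=1/N$, and constants may depend on it.

The mechanism is as follows. While $r$ slowly decreases, $f$ sweeps through a growing box. The variable $z_j$ resonates when $f_j$ is near a natural number. As a result, $E_2$ becomes positive when $f$ passes an integer zero of $P_\lambda$ with $n_1>1/|s|$, and then $w_2$ expels the solution. The almost constant variable $s$ lets the initial condition choose the threshold.

\begin{lemma}\label{lem:dichotomy}
A nonzero solution that tends to the origin has $r>0$ for large $t$, and is of one of two types:
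\begin{enumerate}[(a)]
\item \emph{exceptional}: $|y|\le C|w|^{S-1}$ and $|w|\le3/t$ for large $t$;
\item \emph{regular}: $|w|\le|y|$ and $E_1,E_2\le|y|^{T+3}$ for large $t$.
\end{enumerate}
The exceptional solutions start in a set of measure zero.
\end{lemma}
\begin{proof}
We work at large times. The variable $r$ decreases strictly to zero, so it is positive. If $|w_k|=|u|$, then $\dot w_k\ge|u|^2/2$. Put $m_+=\max_k w_k$ and $m_-=\max\{|y|,-w_1,-w_2,-w_3\}$. When $m_+\ge m_-$ we have $\dot m_+\ge m_+^2/2$, and at equality $\dot m_-\le Cm_+^S$. So this inequality would persist with $m_+$ increasing, which is impossible. Hence
\[
\tfrac{d}{dt}|w|\le-|w|^2/2\qquad\text{whenever }|w|\ge|y|.
\]
In particular, the inequality $|w|\le|y|$ persists once it holds.

If it never holds, then $|w|\le3/t$ eventually, and $|y(t)|\le C\int_t^\infty|w|^S\le C|w(t)|^{S-1}$. This is (a). Otherwise, suppose that $E_k>\varrho^{T+3}$ at a late time, where $\varrho=|y|$ and $k\le2$. During the next $\varrho^{-T-3}$ time units, $y$ moves by $O(\varrho^{S-T-3})=O(\varrho^{T+4})$. Thus $\dot w_k\ge\varrho^{T+3}/2$ throughout, and $w_k$ increases by at least $1/2$. This contradiction gives (b).

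An exceptional solution satisfies $|w|\le3/t$ and $|y|\le t^{2-S}$ from some large integer time $t_0$ on. The divergence of the field is $2\sum_k w_k+o(|u|)$, which is at least $-21/t$ along such a solution. If these solutions occupy volume $V_0$ at time $t_0$, then $V_0\,(t/t_0)^{-21}\le Ct^{2-S}$ for all $t\ge t_0$. Since $S>23$, we get $V_0=0$.
\end{proof}

Fix $C_0>2$ and a sufficiently small $r_0$, and consider the region
\begin{equation}\label{eq:region}
0<r\le r_0,\qquad |u|\le C_0r,\qquad 1/2\le|\zeta_j|\le3/2\ \text{ for all }j.
\end{equation}
There we use the slow time $d\tau=r^S|2-\zeta_0|^2\,dt$, and a prime denotes $d/d\tau$. We obtain $-r'\asymp r^{Q+1}$ and
\begin{equation}\label{eq:slow}
\begin{aligned}
\zeta_j'&=\bigl(\ii\sigma_j+1-|\zeta_j|^2-r'/r\bigr)\zeta_j+O(r^{Q+2}),\\
z_j'&=(\ii f_j-\mu)z_j+\frac{\mu}{2-\zeta_0}+O(r^Q).
\end{aligned}
\end{equation}
Let $\phi=\arg\zeta_0$. The steady response of the second equation is
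\begin{equation}\label{eq:response}
R_j=\sum_{n\ge0}\frac{2^{-n-1}\mu\,\ee^{\ii n\phi}}{\mu+\ii(n-f_j)},\qquad |R_j|\le1.
\end{equation}
Call a state \textit{tuned} if
\begin{equation}\label{eq:tuned}
\bigl||\zeta_j|-1\bigr|\le r^{Q-1}\quad(0\le j\le\nu+1),\qquad |z_j-R_j|\le r^3\quad(1\le j\le\nu).
\end{equation}

\begin{lemma}\label{lem:tuned}
Within \eqref{eq:region}, a tuned solution remains tuned. A solution that stays in \eqref{eq:region} forever becomes tuned. Along a tuned solution,
\begin{equation}\label{eq:rates}
(\arg\zeta_j)'=\sigma_j+O(r^{Q+2}),\qquad f_j'=O(r^{jB-1}),
\end{equation}
and $s$ changes by $O(\varrho^2)$ after the time at which $r=\varrho$.
\end{lemma}
\begin{proof}
By \eqref{eq:slow}, $(|\zeta_j|-1)'=-|\zeta_j|(1+|\zeta_j|)(|\zeta_j|-1)+O(r^Q)$. Thus the logarithm of $||\zeta_j|-1|/r^{Q-1}$ has derivative at most $-1/2$ whenever it is nonnegative. Once the first inequalities in \eqref{eq:tuned} hold, \eqref{eq:rates} follows from \eqref{eq:slow}. Moreover, $|d\arg\zeta_{\nu+1}/dr|\le Cr$, which proves the assertion about $s$.

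Termwise differentiation of \eqref{eq:response} gives
\[
\partial_\phi R_j=(\ii f_j-\mu)R_j+\frac{\mu}{2-\ee^{\ii\phi}},\qquad |\partial_\phi R_j|\le1,\qquad |\partial_{f_j}R_j|+|\partial_\mu R_j|\le C/\mu.
\]
Hence $\Delta=z_j-R_j$ satisfies $\Delta'=(\ii f_j-\mu)\Delta+O(r^{B-1}/\mu)$, and $r^{B-1}/\mu=\mu r^4$. So $\log(|\Delta|/r^3)$ has derivative at most $-\mu/2$ whenever it is nonnegative. Finally, a solution that stays in \eqref{eq:region} has $r\to0$, and then $\int\mu\,d\tau\asymp\int_0 r^{D+2-Q}\,dr=\infty$. Both logarithms therefore become nonpositive, one after the other.
\end{proof}

\begin{lemma}\label{lem:outcome}
If $N\in A$, there is no regular solution. If $N\notin A$, then every neighborhood of the origin contains a nonempty open set on which $2r+4w_3>0$, and whose solutions stay in that neighborhood and tend to the origin.
\end{lemma}
\begin{proof}
Let $N\in A$, and suppose that a regular solution exists. The quartic form $E_1$ is positive definite on $\{r=0\}$. So $E_1\le|y|^{T+3}$ gives $|y|\le Cr$, and then $\sum_j(|\zeta_j|^2-1)^2\le1/4+o(1)$. The solution therefore eventually stays in a region \eqref{eq:region}. It becomes tuned, and $s=s_\infty+O(r^2)$. Choose a zero $n\in\mathbb{N}^\nu$ of $P_\lambda$, with $n_1|s_\infty|\ge2$ if $s_\infty\ne0$.

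Start at a late time, with $r=\varrho$. Over slow times $O(\varrho^{-\nu B})$ we have $r=\varrho(1+o(1))$. By \eqref{eq:rates}, $\zeta_\nu$ completes a turn within such a time, so $f_\nu$ takes the value $n_\nu$. Within a further time $O(\varrho^{-(\nu-1)B})$, $f_{\nu-1}$ takes the value $n_{\nu-1}$, and so on down to $f_1$. After $f_j=n_j$, the remaining steps last $O(\varrho^{-(j-1)B})$ and change $f_j$ by $O(\varrho^{B-1})$. Hence $|f-n|=O(r^{B-1})=o(\mu)$ along a sequence of times tending to infinity.

Along this sequence, $|z_j|\to2^{-n_j-1}$ by \eqref{eq:response}, and $r^{-3}P_\lambda(f)=o(r^2)$. The first term of $\Theta$ has a positive limit if $s_\infty\ne0$, and equals $r^2(1+o(1))$ if $s_\infty=0$. In both cases $E_2\ge cr^{T+2}$. This contradicts $E_2\le|y|^{T+3}\le Cr^{T+3}$.

Now let $N\notin A$, and choose an integer $k\ge1$ such that $n_1<k$ at every zero in $\mathbb{N}^\nu$. Consider the nonempty open set on which \eqref{eq:tuned} holds strictly and
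\[
0<r<r_0,\qquad \tfrac1{3k}<s<\tfrac2{3k},\qquad -\tfrac38r<w_i<0\quad(i=1,2,3).
\]
On this set $2r+4w_3>0$. Take $r_0$ small. As long as $-\frac38r\le w_i\le0$ for all $i$, the solution remains tuned, with $|u|\le2r$ and $r<s<1/k$. Then $E_1\le-r^4/20$. We claim that $E_2\le-r^{T+3}/2$. There are three cases.
\begin{itemize}
\item Some $f_j$ is at distance at least $r^D$ from $\mathbb{N}$. Then $|z_j|\le2r^3$. Since $\Theta\le Cr^{-2}$, we have $\Theta\prod_i|z_i|^2\le Cr^4$.
\item We have $|f-n|<r^D$ with $n\in\mathbb{N}^\nu$ and $P_\lambda(n)\ne0$. Since $|f|\le2/r$, we get $P_\lambda(f)\ge N^{-2}-Cr$. Thus $\Theta<0$.
\item We have $|f-n|<r^D$ with $n\in\mathbb{N}^\nu$ and $P_\lambda(n)=0$. Then $|sf_1|<1$, and again $\Theta<0$.
\end{itemize}
This proves the claim. Consequently $\dot w_i<0$ at $w_i=0$. At $w_i=-\frac38r$ we have $\dot w_i\ge r^2/64-O(r^3)>|\dot r|$. The bounds on $w$ therefore hold for all time, and $-\dot r\asymp r^M$ gives $u\to0$.
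\end{proof}

\subsection{Realization by Pairwise Interactions}\label{sec:realize}

\begin{lemma}\label{lem:realize}
There is $d_0$ such that, for each $d\ge d_0$, there are polynomials $p_{ij}\in\mathbb{Q}[\lambda][x]$, $1\le i\ne j\le d$, with the following properties. They have degree at most $M+1$ in $x$, vanish at $x=0$, and satisfy
\begin{equation}\label{eq:rows}
p_{dj}=0,\quad p_{2j}=-x^M,\quad p_{12}=x^4+\tfrac12x^2,\quad p_{1d}=x^4-\tfrac14x^2,\quad p_{1j}=x^4\ \ (2<j<d).
\end{equation}
For $\lambda=1/N$, consider any $C^\infty$ system
\begin{equation}\label{eq:pairwise}
\dot\xi_i=\sum_{j\ne i}p_{ij}(\xi_j-\xi_i)+O(|\xi|^{M+2}),\quad 1\le i<d,\qquad \xi_d=0.
\end{equation}
\begin{enumerate}[(a)]
\item If $N\in A$, the solutions tending to the origin start in a set of measure zero, and each has $\xi_1\le0$ for large $t$.
\item If $N\notin A$, there are nonempty open subsets of $\{\xi_1>0\}$, arbitrarily near the origin, whose solutions tend to the origin.
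\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=4\nu+8$ be the real dimension of $u$. Identify $u$ linearly with $(\xi_1,\ldots,\xi_m)$ by setting $\xi_1=2r+4w_3$ and $\xi_2=r$, and by listing the real coordinates of $X,Z,w_1,w_2$ as $\xi_3,\ldots,\xi_m$. Put $d_0=m+1+(M+2)^m$.

For $m<l<d$, choose linear forms $\ell_l=\sum_{j\le m}c_{lj}\xi_j$ whose coefficient vectors exhaust the grid $\{0,\ldots,M+1\}^m$. Set $p_{lj}=c_{lj}x$ for $j\le m$, and $p_{ld}=(1-\sum_jc_{lj})x$. The polynomials $p_{il}$ with $3\le i\le m<l<d$ are chosen below, without linear terms. All unspecified $p_{ij}$ vanish. Thus $\dot\xi_l=\ell_l-\xi_l+O(|\xi|^{M+2})$, and Lemma~\ref{lem:reduction} applies.

Write a $C^{M+3}$ center manifold as $\xi_l=H_l(u)$, and put $H_j=\xi_j$ for the other indices. Up to degree $M+1$, the reduced field $Y$ and the functions $H_l$ satisfy
\[
Y_i=\sum_{j\ne i}p_{ij}(H_j-\xi_i),\qquad H_l=\ell_l-\Grad H_l\cdot Y.
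\]
Since $Y$ has no linear part, these equations determine the Taylor coefficients recursively, independently of the remainders in \eqref{eq:pairwise}. For $3\le i\le m$ and $2\le n\le M+1$, the part of $Y_i$ of degree $n$ is
\[
\sum_lp_{il}^{(n)}(\ell_l-\xi_i)^n+\text{terms determined at lower degrees},
\]
where $p^{(n)}_{il}$ is the coefficient of $x^n$ in $p_{il}$.

These powers span all forms of degree $n$. Indeed, apply a functional that annihilates them to $(\sum_jc_j\xi_j-\xi_i)^n$. The result is a polynomial in $(c_j)$ of degree at most $M+1$ that vanishes on the grid, hence identically. The functional thus annihilates all $n$th powers of linear forms, and is zero. We can therefore choose $p_{il}^{(n)}\in\mathbb{Q}[\lambda]$, degree by degree, so that $Y$ satisfies \eqref{eq:X}--\eqref{eq:w}. By \eqref{eq:rows},
\begin{equation}\label{eq:first}
-\dot\xi_2\asymp|\xi|^M,\qquad \dot\xi_1=\tfrac14(\xi_1-2\xi_2)^2-\tfrac12\xi_2^2+\sum_j(\xi_j-\xi_1)^4+O(|\xi|^{M+2}).
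\end{equation}
These relations give the equation for $r$ and \eqref{eq:w3}. Hence $Y$ is a test system, and (b) follows from Lemmas~\ref{lem:reduction} and~\ref{lem:outcome}.

Let $N\in A$ and $\xi(t)\to0$. In the coordinates $(u,v)$, the solution $u(t)$ is zero or exceptional. This proves the assertion about measure. We claim that $\xi_2=O(|\xi|^3)$ in both cases. If $u\equiv0$, the exponential estimate for $v$ gives $|\xi_2(t)|\le C\int_t^\infty|\xi|^M\le C|\xi(t)|^M$. If $u$ is exceptional, then $|\dot u|\le C|u|^2$ gives $|u|\ge c/t$. So $|\xi|\asymp|u|$ and $|\xi_2|\le C|u|^{S-1}+C\ee^{-t/2}$, which proves the claim. Now \eqref{eq:first} yields $\dot\xi_1\ge c|\xi|^4$ for large $t$. Since $\xi_1\to0$, it is eventually nonpositive.
\end{proof}

\section{Invariance and Convergence of the Model on Arcs}\label{sec:arcs}

\subsection{Construction of the Coupling Function}

Fix $d\ge d_0$ and a Pythagorean angle $a\in(0,\pi/2]$, and put $b=6a/5<2$. Choose Pythagorean angles $0=a_1<\cdots<a_d=a$, called \textit{sites}, whose differences $a_{ij}=a_j-a_i$, $i\ne j$, are distinct. Choose $0<\rho<1/(8d)$ so that the closed intervals of radius $3\rho$ around $0$ and the $a_{ij}$ are disjoint and lie in $(-b,b)$. Indices other than $1$ and $d$ are called \textit{inner}. Put
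\[
h_1(x)=\min\{\rho,|x-a_2|,\ldots,|x-a_{d-1}|\},\qquad h_2(x)=\min\{\rho,|x-a|\},\qquad \kappa=2^{-M-2}/d.
\]
For distinct inner indices $i,j$, define
\[
G_{1j}=-1,\qquad G_{dj}=1,\qquad G_{1d}=-G_{d1}=d-2,\qquad G_{ij}=\operatorname{sgn}(j-i)\,(3d)^j.
\]
For inner $i$, choose integers $G_{i1}\le-3d$ and $G_{id}\ge3d$ so that $\sum_{j\ne i}G_{ij}=0$. This identity also holds for $i=1,d$.

\begin{lemma}\label{lem:coupling}
There are positive constants $J>1$, $\Gamma$, $\varepsilon<\rho$ and $\eta$, with
\begin{equation}\label{eq:eta}
\rho_0:=(4d\eta)^{1/4}<\frac{\rho^5}{256\,dJ},
\end{equation}
such that the following holds for every sufficiently large $L$. There is a trigonometric polynomial $g_\lambda$ of degree $L$ with coefficients in $\mathbb{Q}[\lambda]$ such that, for all small $\lambda$, the harmonics of $g=g_\lambda$ are attractive and:
\begin{enumerate}[\upshape(G1)]
\item $g(a_{ij}+x)=G_{ij}+p_{ij}(x)+O(x^{M+2})$ for $i\ne j$.
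\item $|g|<J$ and $g'>-\Gamma$ on $\mathbb{T}$; $g(x)-g(-x)>d\Gamma x$ on $(0,\varepsilon]$; and $-4d<g'<0$ on $[b,2\pi-b]$.
\item $g(x)>-1+h_1(x)^4-\eta$ and $g(-x)<1+\eta$ on $[0,2]$, and
\[
g(x)-g(-x)>2(d-2)+h_2(x)^4-\eta\quad\text{on }[\varepsilon,2].
\]
\item For $|x|\le2\rho$, the numbers $|g(a_{ij}+x)-G_{ij}|$ and $|g(x)+g(-x)|$ are less than $1/(4d)$.
\item For $|x|\le2\rho$, we have $g(a_{1j}+x)\ge-1+x^4/2$ if $j$ is inner, and
\[
|g(a_{ij}+x)-G_{ij}-p_{ij}(x)|\le\kappa x^M\quad\text{if }i\in\{2,d\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We take $\lambda=0$ until the last step.

\emph{A discontinuous model.} Start from the odd periodic function equal to $3d(\pi-x)$ on $(0,2\pi)$. Put $p^*_{1j}=x^4$, $p^*_{2j}=-x^M$, and $p^*_{ij}=0$ otherwise. Replace the value at $a_{ij}+x$ by $G_{ij}+p^*_{ij}(x)$ for $|x|\le2\rho$. For $2\rho\le|x|\le3\rho$, use a smooth convex combination of the two expressions.

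Let $\psi\not\equiv0$ be an odd periodic function that is nonincreasing on $(0,2\pi)$, smooth up to the endpoints, and zero on $[\rho,2\pi-\rho]$. Add a large positive multiple of $\psi$, and call the result $g^*$. Its sine coefficients $b_l$ satisfy
\begin{equation}\label{eq:sine}
\pi l\,b_l=-\int_0^{2\pi}(1-\cos lx)\,(g^*)'(x)\,dx.
\end{equation}
The integrals $\int(1-\cos lx)|\psi'|\,dx$ are positive and have a positive limit. So we may arrange that $\pi lb_l\ge3$ for all $l\ge1$. Set $J=\sup|g^*|+2$, and choose $\eta$ satisfying \eqref{eq:eta}. In particular, $\eta<1/(8d)$.

On $(0,2]$ we have $g^*\ge2d$, except within $3\rho$ of the points $a_{1j}$, where $g^*(a_{1j}+x)\ge G_{1j}+x^4$. On $[-2,0)$ we have $g^*\le-2d$, except within $3\rho$ of the points $a_{dj}$, where $g^*\le G_{dj}$. Both $x$ and $-x$ fall under these exceptions only when $|x-a|\le3\rho$. Hence $g^*$ satisfies the three inequalities of (G3) on $(0,2]$, in nonstrict form with $\eta=0$.

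\emph{The Taylor coefficients.} At $a_{ij}+x$, add $(p_{ij}-p^*_{ij})(x)\chi(x/\ell)$, where $\chi\ge0$ is a smooth cutoff equal to $1$ near zero. For small $\ell$, the total addition has supremum and total variation less than $\eta/4$. It vanishes for $i\in\{2,d\}$, and it is nonnegative for $i=1$ and inner $j$. The resulting function $\hat g$ satisfies (G1). By \eqref{eq:sine}, its sine coefficients are positive.

\emph{Smoothing.} Let $K_L$ be the multiple of $\cos^{2L}(x/2)$ with integral one. Convolution with $K_L$ multiplies the $l$th harmonic by $\binom{2L}{L+l}/\binom{2L}{L}$. Thus $\hat g*K_L$ has $L$ harmonics, all attractive. It tends to $\hat g$, with all derivatives, on compact subsets of $(0,2\pi)$. By Hermite interpolation, (G1) can be restored by adding a trigonometric polynomial of fixed degree whose coefficients tend to zero. Call the sum $g$. Its harmonics are attractive for large $L$.

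We have $|g-\hat g|(a_{ij}+x)\le o(1)|x|^{M+2}$ for $|x|\le2\rho$, which gives (G5). The other conditions hold away from zero by uniform convergence. Near zero, note that the restriction of $\hat g$ to $[-3\rho,3\rho]$ is odd and nonnegative on the right. Its convolution is odd and nonnegative on $[0,\pi]$, since $K_L(x-x')\ge K_L(x+x')$ for $x,x'\in[0,\pi]$. The rest of $g$ tends to zero uniformly on $[-2\rho,2\rho]$. This gives (G3) and (G4) there.

Let $\Gamma=1+\sup_{(0,2\pi)}|\hat g'|$, and let $\Lambda>0$ be the jump of $\hat g$ at zero. For large $L$ we have $|g|<J$ and $g'>-\Gamma+\Lambda K_L$. Since $K_L$ decreases on $[0,\pi]$, we also have $\int_{-x}^xK_L\ge x/(2\varepsilon)$ on $[0,\varepsilon]$ for large $L$. Choosing $\varepsilon<\rho$ beforehand with $\Lambda/(2\varepsilon)>(d+2)\Gamma$ gives (G2).

\emph{Rationality and the parameter.} The estimates above hold with positive margins, after division by the indicated powers of $x$. So attractivity and (G2)--(G5) survive small changes of the Fourier coefficients that preserve (G1) for $i\in\{1,2,d\}$. The map from Fourier coefficients to Taylor coefficients of order at most $M+1$ at the $a_{ij}$ is surjective. It is rational because the $a_{ij}$ are Pythagorean. We may therefore take $g$ rational. Now add the image of $(p_{ij}-p_{ij}|_{\lambda=0})_{i\ne j}$ under a rational right inverse of this map. The polynomials \eqref{eq:rows} do not depend on $\lambda$, so the resulting $g_\lambda$ has all the required properties.
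\end{proof}

\subsection{Dynamics of the Constructed Model}

Let $g$ be as in Lemma~\ref{lem:coupling}. By (G1), the configuration $(a_1,\ldots,a_d)$ is an equilibrium, and the variables
\[
\xi_k=\theta_k-\theta_d-(a_k-a_d)
\]
satisfy \eqref{eq:pairwise}. Near this equilibrium, the width is $a-\xi_1$.

\begin{lemma}\label{lem:arc}
The arc $\arc_d(a)$ and its closure are forward-invariant. Every solution that enters $\arc_d(2)$ either synchronizes or, after relabeling the oscillators, satisfies $\xi(t)\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:width} and (G2), the distance $\delta$ between any two oscillators satisfies
\begin{equation}\label{eq:bond}
\dot\delta\le-2\Gamma\delta\qquad\text{if }0\le\delta\le\varepsilon.
\end{equation}
For a configuration of width $\delta\le2$, label the oscillators so that $x_j=\theta_j-\theta_1$ satisfy $0=x_1\le\cdots\le x_d=\delta$. Put $h=\max\{h_2(\delta),h_1(x_2),\ldots,h_1(x_{d-1})\}$. By \eqref{eq:width} and (G3), $-\dot\delta>h^4-2d\eta$ for $\delta\ge\varepsilon$. Hence
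\begin{equation}\label{eq:decrease}
\dot\delta<-h^4/2\qquad\text{if }\varepsilon\le\delta\le2\text{ and }h\ge\rho_0.
\end{equation}
In particular, $\arc_d(2)$ is forward-invariant.

Suppose that $\delta=a$ and $h<\rho_0$. Then $g(\delta)-g(-\delta)=2(d-2)$, and by (G5) each summand in \eqref{eq:width} is at least $-2$. Together with \eqref{eq:decrease}, this shows that $\dot\delta\le0$ whenever $\delta=a$. The field is tangent to the other faces of the simplex $0\le x_2\le\cdots\le x_d\le a$, so the closed arc is forward-invariant by Nagumo's tangency criterion. Its interior is forward-invariant because the flow maps are open.

Now take a solution in $\arc_d(2)$ that does not synchronize. By \eqref{eq:bond} and \eqref{eq:decrease}, $\delta>\varepsilon$ always, and $h\le\rho_0$ at arbitrarily late times. Since $|\dot h|\le2dJ$, a passage from $h=\rho/2$ to $h=\rho$ decreases $\delta$ by at least
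\[
\frac{\rho}{4dJ}\cdot\frac{\rho^4}{32}>2\rho_0.
\]
But $\delta$ decreases throughout an excursion into $\{h>\rho_0\}$, and $|\delta-a|\le\rho_0$ at both of its ends. Thus $h<\rho$ from some time on. Each $x_j$ then remains within $\rho$ of a fixed site.

Let $m_j$ be the number of oscillators at site $j$, so that $m_1=m_d=1$. By (G4), the mean velocity at an occupied site $i$ differs by less than $1/4$ from the integer
\[
I_i=\sum_{j\ne i}m_jG_{ij}=\sum_{j\ne i}(m_j-1)G_{ij}.
\]
We have $I_1=0$. The relative positions stay bounded, so $I_i=0$ at an occupied inner site $i$. Since $|m_j-1|<d$ and $|G_{ij}|=(3d)^j$, this forces $m_j=1$ for all inner $j\ne i$. Hence every site has exactly one oscillator.

All differences $\xi_j-\xi_i$ now lie in $[-2\rho,2\rho]$. Put $\Phi=\sum_{j=1}^d(\xi_j-\xi_2)^M$. By (G5),
\[
\dot\xi_2\le-(1-\kappa)\Phi+\kappa\sum_j\xi_j^M\le-(1-\kappa-\kappa d\,2^M)\Phi\le-\Phi/2.
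\]
So $\Phi$ is integrable in time. It is also Lipschitz in time, and therefore $\xi\to0$.
\end{proof}

\begin{lemma}\label{lem:global}
If $a\le1/(5d^3)$, then almost every solution enters $\arc_d(2)$.
\end{lemma}
\begin{proof}
Split a configuration into \textit{groups} at every gap of length at least $b$ between cyclically consecutive oscillators. Each group has width less than $db$. Outside $\arc_d(2)$ there are at least two groups, so each has at most $d-1$ members.

We claim that the width $\delta$ of such a group strictly decreases if it is positive. For $\delta\le\varepsilon$, this is \eqref{eq:bond}. Otherwise, by (G3), the members contribute more than
\[
2(d-2)-\eta-(d-3)(2+2\eta)>1
\]
to \eqref{eq:width}. By (G2), the other oscillators contribute at least $-d\cdot4d\cdot db>-1$. This proves the claim.

Let $W$ be the sum of $\min\{\text{gap},b\}$ over all gaps. Outside $\arc_d(2)$ we have $\dot W\le0$, and the inequality is strict unless all groups have width zero. Take a solution that never enters $\arc_d(2)$. Then $W$ is constant on its limit set $\Omega$. So every point of $\Omega$ consists of at least two clusters of equal phases, at mutual distances at least $b$. Between distinct clusters, $g'\le-c<0$.

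On $\Omega$, the identity $\ddot\theta_k=\sum_jg'(\theta_j-\theta_k)(\dot\theta_j-\dot\theta_k)$ shows that $\max_k\dot\theta_k-\min_k\dot\theta_k$ grows exponentially unless it is zero. Velocities are bounded, so $\Omega$ consists of equilibria. At any equilibrium of this cluster form, restrict the linearization to perturbations that are constant on clusters. Its matrix has zero row sums and negative off-diagonal entries. Hence its kernel consists of the common rotations, and its trace is positive.

These equilibria are therefore isolated in the compact set of such cluster configurations. They are finite in number, and each has an eigenvalue with positive real part. Since $\Omega$ is connected, the solution converges to one of them. It then eventually lies in a local center-stable manifold, which has positive codimension~\cite[Theorem III.7]{Shub}. Such solutions start in a set of measure zero.
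\end{proof}

\section{Undecidability of Synchronization and SDP Certificates}\label{sec:main}

The preceding lemmas combine into our main result.

\begin{theorem}[Encoding of $\Pi^0_2$ sets]\label{thm:main}
For every $\Pi^0_2$ set $A$ there is $d_0$ with the following property. Let $d\ge d_0$, let $a\in(0,\pi/2]$ be Pythagorean, and let $L$ be sufficiently large in terms of $A$, $d$ and $a$. Then there is a trigonometric polynomial $g_\lambda$ with coefficients in $\mathbb{Q}[\lambda]$ such that, for every sufficiently large integer $N$, the system \eqref{eq:model} with $g=g_{1/N}$ satisfies:
\begin{enumerate}[(i)]
\item $g\in\mathcal{G}_L$, and $\arc_d(a)$ and its closure are forward-invariant.
\item If $N\in A$, then $\arc_d(a)$ synchronizes. If also $a\le1/(5d^3)$, then synchronization is almost global.
\item If $N\notin A$, then $\arc_d(a)$ contains a nonempty open set of initial conditions that do not synchronize.
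\end{enumerate}
\end{theorem}
\begin{proof}
Take $d_0$ from Lemma~\ref{lem:realize} and $g_\lambda$ from Lemma~\ref{lem:coupling}. Then (i) follows from Lemma~\ref{lem:arc}. Near the equilibrium $\xi=0$, the open arc is $\{\xi_1>0\}$, so (iii) is Lemma~\ref{lem:realize}(b).

Let $N\in A$. By Lemma~\ref{lem:arc}, a solution in $\arc_d(a)$ that does not synchronize would, after relabeling, satisfy $\xi\to0$ with $\xi_1>0$. This contradicts Lemma~\ref{lem:realize}(a). The same lemma shows that the solutions converging to any relabeling of the equilibrium start in a set of measure zero. Lemmas~\ref{lem:arc} and~\ref{lem:global} now give the second assertion of (ii).
\end{proof}

To obtain the matching upper bound, we show that compact sets always have certificates. The argument is the discounted Lyapunov construction used in~\cite{KHJ}.

Let $g\in\mathcal{G}_L$ and $U(\varphi)=\sum_k(1-\cos\varphi_k)$. Since $g'(0)>0$, we can compute an interval around zero on which $g'>0$. By \eqref{eq:width}, this yields a rational $c_0>0$ such that $\{U<c_0\}$ synchronizes. We also compute a rational $\gamma$ larger than the Lipschitz constant of $\widetilde F$. Let $\mathfrak{K}=\{\varphi\colon q_1\ge0,\ldots,q_m\ge0\}$, where the $q_i$ are trigonometric polynomials. A closed arc of length $a\le\pi/2$ has this form, with the functions $\cos(\varphi_i-\varphi_j)-\cos a$ and $\varphi_d=0$.

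The \textit{SDP of order $n$} asks for a trigonometric polynomial $V$ of degree at most $n$, and sums of squares $\Sigma_i,\Sigma'_i$ of such polynomials, satisfying
\begin{equation}\label{eq:sdp}
-V-1=\Sigma_0+\sum_{i=1}^m\Sigma_iq_i,\qquad \gamma V-\Grad V\cdot\widetilde F=\Sigma_0'+\Sigma_1'\,(U-c_0).
\end{equation}
These are linear equations in the coefficients of $V$ and positive semidefinite Gram matrices~\cite{Dumitrescu,source}.

\begin{theorem}[Complete certificates on compact sets]\label{thm:sdp}
For $g\in\mathcal{G}_L$, the set $\mathfrak{K}$ synchronizes if and only if \eqref{eq:sdp} is feasible at some order.
\end{theorem}
\begin{proof}
If \eqref{eq:sdp} holds, a solution from $\mathfrak{K}$ satisfies $V\le-\ee^{\gamma t}$ as long as $U\ge c_0$. Since $V$ is bounded, the solution enters $\{U<c_0\}$.

Conversely, suppose that $\mathfrak{K}$ synchronizes. Take a smooth $\chi\ge0$ that is positive exactly on $\{U<c_0\}$, and put
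\[
V_0(\varphi(0))=\int_0^\infty\ee^{-\gamma t}\chi(\varphi(t))\,dt.
\]
By the choice of $\gamma$, this function is $C^1$. It is positive on $\mathfrak{K}$ and satisfies $\gamma V_0-\dot V_0=\chi$. For large $C$, the function $V=1-CV_0$ has $V<-1$ on $\mathfrak{K}$, and $\gamma V-\dot V=\gamma>0$ on $\{U\ge c_0\}$. Both strict inequalities persist for a trigonometric polynomial that is $C^1$-close to $V$. Putinar's theorem~\cite{Putinar,Dumitrescu} represents a trigonometric polynomial that is positive on $\{q_i\ge0\text{ for all }i\}$ as $\Sigma_0+\sum_i\Sigma_iq_i$. Applying it twice gives \eqref{eq:sdp}.
\end{proof}

\begin{corollary}\label{cor:complete}
Fix $d$ sufficiently large, and then $L$ sufficiently large. Each of the following properties of $g\in\mathcal{G}_L$ is $\Pi^0_2$-complete:
\begin{enumerate}[(a)]
\item $\arc_d(\pi/2)$ synchronizes;
\item synchronization is almost global.
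\end{enumerate}
Problem (a) remains $\Pi^0_2$-hard when the arc is promised to be forward-invariant. Neither property, nor its negation, has a sound and complete certificate scheme.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to a $\Pi^0_2$-complete set, with $a=\pi/2$ for (a) and $a\le1/(5d^3)$ for (b). The family $g_\lambda$ is given by finitely many rational numbers, so $N\mapsto g_{1/N}$ is computable. After changing finitely many values, it is the required reduction.

By Theorem~\ref{thm:sdp}, synchronization of a closed arc of Pythagorean length, or of a closed box with Pythagorean endpoints, is an r.e.\ property. Property (a) says that every closed arc of Pythagorean length less than $\pi/2$ synchronizes. The set of synchronizing initial conditions is open. So (b) says that, for every $k\ge1$, finitely many synchronizing boxes cover more than a fraction $1-1/k$ of the torus. Both statements are $\Pi^0_2$. Finally, neither a $\Pi^0_2$-complete set nor its complement is r.e.
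\end{proof}

\begin{corollary}\label{cor:degree}
Fix $d$ and $L$ as in Corollary~\ref{cor:complete}. No algorithm decides, given $g\in\mathcal{G}_L$ and a Pythagorean $a\in(0,\pi/2)$, whether $\overline{\arc_d(a)}$ synchronizes. Over the synchronizing instances, the least feasible order of \eqref{eq:sdp} has no computable upper bound in terms of $(g,a)$.
\end{corollary}
\begin{proof}
With such an algorithm, failure of property (a) could be detected by searching over all lengths. Its negation would then be r.e., contrary to Corollary~\ref{cor:complete}. A computable bound on the order would provide such an algorithm, by Theorem~\ref{thm:sdp} and the decidability of each SDP.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate Theorem~\ref{thm:main} with two choices of $A$. In each, $d$ and $L$ are fixed and large, and only the parameter $\lambda=1/N$ varies.

\begin{example}
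Let $A$ consist of the $N$ for which there are infinitely many primes $p$ with $p+2N$ prime. This set is $\Pi^0_2$. Take $a=\pi/2$. For large $N$, the coupling $g_{1/N}$ synchronizes the invariant open quarter-circle exactly when $2N$ is a difference of two primes in infinitely many ways.
\end{example}

\begin{example}
Let $A$ consist of the $N$ for which the $N$th Turing machine never halts, and take a Pythagorean $a\le1/(5d^3)$. This set is $\Pi^0_2$ and is not r.e. Hence every sound certificate scheme for almost global synchronization, including any SDP hierarchy for Lyapunov densities, misses infinitely many couplings $g_{1/N}$ that do synchronize almost globally.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

We determined the exact logical complexity of two synchronization problems for identical, all-to-all coupled oscillators, when the numbers of oscillators and attractive harmonics are fixed and large. Synchronization on an open quarter-circle and almost global synchronization are both $\Pi^0_2$-complete. Closed arcs of length at most $\pi/2$ have complete SDP certificates, but their order has no computable bound.

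The numbers $d$ and $L$ in the construction are very large, and the couplings have a highly degenerate phase-locked state. Our results therefore do not address small networks, few harmonics, or generic couplings. The closed arcs in Corollary~\ref{cor:degree} are not asserted to be invariant. The construction also uses couplings that are not odd. We do not know whether the same conclusions hold for odd couplings, for which \eqref{eq:model} is a gradient system.

\end{document}
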